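# Derandomizing compressed sensing in every basis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian and Bernoulli measurements reconstruct sparse signals in whichever orthonormal basis they are sparse. Partially derandomized measurements are drawn from a short list of vectors, and their guarantees usually concern one basis. We determine how long the list must be to serve every basis. For the best list of $M\ge Cn$ vectors in dimension $n$, uniform $s$-sparse recovery by basis pursuit in the worst basis takes an order of

$$s\log(en/s)+n\sqrt{s/M}$$

independent draws. The lower bound assumes nothing about the vectors or their sampling probabilities. The upper bound is attained by sign vectors. In particular, the Gaussian rate in all bases and at all sparsity levels needs a list of order $n^2/\log^2 n$. The standard strength-four orthogonal arrays and mutually unbiased bases are longer than this. Nevertheless, we exhibit explicit bases in which they need polynomially many measurements at constant sparsity.

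## I. Introduction and main results

### A. Motivation

Compressed sensing recovers a sparse vector from few linear measurements. Two kinds of random measurements are known to do so at essentially the optimal rate:

1. *Generic vectors*, with independent Gaussian or Bernoulli entries. Each consumes at least $n$ random bits. In return they are *universal*: their guarantees hold in any fixed orthonormal basis [2].
2. *Vectors from a combinatorial design.* Jung, Kueng and Mixon [1] proved that $Cs\log(2n)$ independent draws from a strength-four orthogonal array, or from a maximal set of mutually unbiased bases, also suffice. Each draw costs about $2\log_2 n$ bits. Their proof uses incoherence with the standard basis.

The difference matters in applications. The single pixel camera [3], which is one of the motivations in [1], applies sign patterns to pixels. Images are sparse in some other basis, which need not be known when the patterns are stored.

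This suggests a question. *How many vectors must a list contain if random draws from it are to work in every basis, and do the designs of [1] qualify?* We answer the first part up to absolute constants. The answer to the second part is no.

### B. Preliminaries on lists and bases

Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$. Inner products are linear in the second argument. The symbols $c,C,C_0,\dots$ denote positive absolute constants, and $\asymp$ is equality up to such constants. Throughout, $1\le s\le n$ and

$$L=\log(en/s).$$

A *list* $\mathcal F$ consists of vectors $a_1,\dots,a_M\in\mathbb K^n$ and sampling probabilities, which are uniform unless stated otherwise. We write $a$ for a random member. The measurement matrix $A$ has $m$ independent copies of $a^*$ as its rows.

An orthonormal basis is identified with the matrix $U$ of its vectors $u_1,\dots,u_n$. Measuring the signal $Ux$ produces $Bx$, where $B=AU$. The rows of $B$ are copies of $b^*$, with $b=U^*a$. Basis pursuit solves

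$$\text{minimize }\|z\|_1\quad\text{subject to }Bz=Bx. \tag{1}$$

Every $s$-sparse $x$ is the unique solution of (1) if and only if $B$ has the *nullspace property* of order $s$, or $s$-NSP [4, Theorem 4.5]:

$$\|z_S\|_1<\|z_{S^c}\|_1\quad\text{for all } z\in\ker B\setminus\{0\},\ |S|\le s.$$

**Definition 1 (universal sampling rate).** Let $m(\mathcal F,s)$ be the least $m$ such that, for every orthonormal basis $U$ of $\mathbb K^n$, the matrix $AU$ has the $s$-NSP with probability at least $1/2$.

Thus the basis may depend on the list, but not on the draws. If $M<n$, some unit vector is orthogonal to the whole list, and $m(\mathcal F,s)=\infty$.

We always have

$$m(\mathcal F,s)\ge csL\qquad(s\ge2). \tag{2}$$

Indeed, the $s$-NSP forces $m\ge s$, and a real matrix with the $2s'$-NSP has at least $s'\log(n/(4s'))/\log 9$ rows [4, Theorem 10.11]. Complex rows can be split into real and imaginary parts.

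### C. Three designs

Let $n=r^2$, where $r$ is a prime power. Let $\tau:\mathbb F_n\to\mathbb F_r$ be the trace and $\psi$ a nontrivial additive character of $\mathbb F_r$. Index coordinates by $x\in\mathbb F_n$, and let $\alpha,\beta$ range over $\mathbb F_n$. For even $r$, the $2n^2$ sign vectors

$$a(x)=\pm\psi\big(\tau(\alpha x^3+\beta x)\big) \tag{3}$$

form an orthogonal array of strength four, the dual of an extended BCH code [5]. For odd $r$, the $n^2$ vectors

$$a(x)=\psi\big(\tau(\alpha x^2+\beta x)\big) \tag{4}$$

complete the standard basis to a maximal set of mutually unbiased bases, after normalization [6]. For prime $n\ge5$ and $\omega=e^{2\pi i/n}$, so do the shifted Alltop sequences [7]

$$a(x)=\omega^{(x+\alpha)^3+\beta(x+\alpha)}. \tag{5}$$

It is shown in [1, Section II] that all three lists obey

$$\mathbb E|\langle a,z\rangle|^2=\|z\|_2^2,\qquad \mathbb E|\langle a,z\rangle|^4\le4\|z\|_2^4\qquad(z\in\mathbb C^n). \tag{6}$$

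The first identity is called *isotropy*.

### D. Main results

**Theorem 1 (every short list has a bad basis).** *Consider any list of $M\ge n$ vectors in $\mathbb K^n$, with any sampling probabilities. For each $s$ there is an orthonormal basis $U$ of $\mathbb K^n$ such that, for all $m$,*

$$\Pr[AU\text{ has the }s\text{-NSP}]\le C\,\frac mn\sqrt{\frac Ms}.$$

**Theorem 2 (most sign lists are optimal).** *Let $M\ge C_0n$. All but a fraction $3e^{-n}$ of the lists of $M$ vectors in $\{\pm1\}^n$ have the following property. For every orthonormal basis $U$ of $\mathbb C^n$, every $s$ and every*

$$m\ge C\Big(sL+n\sqrt{s/M}\Big),$$

*the matrix $AU$ has the $s$-NSP with probability at least $1-2e^{-cm}$.*

Combining these statements with (2) gives the trade-off between list length and sampling rate.

**Corollary 1.** *For $2\le s\le n$ and $M\ge C_0n$,*

$$\min_{|\mathcal F|=M}m(\mathcal F,s)\asymp s\log(en/s)+n\sqrt{s/M}.$$

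Note that $n^2/(sL^2)\ge n/2$. Hence, for a large fixed $C$, the shortest list with $m(\mathcal F,s)\le CsL$ has length of order $n^2/(sL^2)$. Equivalently,

$$2\log_2n-\log_2s-2\log_2L+O(1)$$

random bits per measurement are necessary and sufficient. One list of $O(n^2/\log^2n)$ sign vectors serves all sparsity levels at once.

The designs of [1] therefore spend enough bits to be universal. They still fall short by a power of $n$.

**Theorem 3 (the standard designs are not universal).** *Let $n\ge C$ and $2\le s\le n$. The orthogonal array (3) and the mutually unbiased bases (4) satisfy*

$$m(\mathcal F,s)\asymp sL+\sqrt s\,n^{1/4}.$$

*The Alltop list (5) satisfies*

$$c\big(sL+\sqrt s\,n^{1/6}\big)\le m(\mathcal F,s)\le C\big(sL+\sqrt s\,n^{1/4}\big).$$

The bad bases in Theorem 3 are explicit and block diagonal. By Corollary 1, the lists (3) and (4) perform no better than a typical list of $n^{3/2}$ sign vectors. Section III extends the upper bounds to noisy measurements, and the lower bounds to every uniformly stable decoder.

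The closest earlier work concerns heavy-tailed measurements. Lecué and Mendelson [8], Dirksen, Lecué and Rauhut [9], and Abdalla and Kümmerle [10] obtain the optimal rate from logarithmically many well-behaved moments. In [10], $p\asymp L$ subgaussian moments in every direction give recovery in every basis. Short lists cannot meet this hypothesis. If the members have length $\sqrt n$ and the unit vector $u$ is parallel to one of them, then $\mathbb E|\langle a,u\rangle|^p\ge n^{p/2}/M$. This forces $M\ge(cn/p)^{p/2}$, which is superpolynomial when $n/s\to\infty$.

In the other direction, [8] and [11] construct heavy-tailed distributions with independent entries for which recovery of order one or two fails. The idea that one large entry in each row defeats basis pursuit comes from [8]. In Theorem 1 the distribution is given and arbitrary, so the large entries must be produced by an orthogonal change of basis. We do this using Forster's radial isotropic position [12] and a triangular form of the dilation of a contraction [13]. Our upper bounds use Mendelson's small ball method [14], in the complex form proved in [1].

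Universality can also be obtained from random pre-modulation [15] or from derandomized Johnson–Lindenstrauss maps [16]. The rows of those matrices are not independent draws from a short list. Recent exact phase transitions for structured matrices [17] concern random supports in a fixed basis.

Two questions remain open. The lists in Theorem 2 are not explicit: they are generated at random once and then stored. Also, we do not determine the exponent for the Alltop list, which lies between $1/6$ and $1/4$.

## II. Proofs

### A. Spiky rows defeat basis pursuit

Suppose that each measurement can be altered at small $\ell_1$-cost with little effect on the others. Then the measurements of a sparse vector can be reproduced cheaply, one at a time. The following lemma makes this precise using second moments only.

**Lemma 1.** *Fix $S\subseteq[n]$ with $|S|=s$, and $\delta>0$. Let $(b,v)$ be a random pair of vectors in $\mathbb K^n$ with $v_S=0$, and let $b'$ be an independent copy of $b$. Suppose that*

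$$m\,\mathbb E|\langle b,v\rangle-1|^2+m^2\,\mathbb E|\langle b',v\rangle|^2\le\delta s, \tag{7}$$

$$m^2\,\mathbb E\|v\|_1^2\;\mathbb E\|b_S\|_2^2\le\delta^2s^2. \tag{8}$$

*Then a matrix $B$ whose rows are $m$ independent copies of $b^*$ has the $s$-NSP with probability at most $24\delta$.*

*Proof.* Take independent copies $(b_j,v_j)$, and let $V$ have columns $v_1,\dots,v_m$. Put $\kappa^2=\sum_j\|v_j\|_1^2$, and let $B_S$ consist of the columns of $B$ in $S$. By (7), $\mathbb E\|BV-I\|_F^2\le\delta s$.

Each of $\|BV-I\|_F^2$, $\kappa^2$ and $\|B_S\|_F^2$ exceeds $(8\delta)^{-1}$ times its mean with probability at most $8\delta$. So, with probability at least $1-24\delta$,

$$\|BV-I\|_F^2\le s/8,\qquad \kappa\|B_S\|_F\le s/8.$$

We show that the $s$-NSP then fails.

At most $s/2$ singular values of $BV-I$ exceed $1/2$. Hence there is a subspace $Y\subseteq\mathbb K^m$ of codimension at most $s/2$ on which $\|BVy\|_2\ge\|y\|_2/2$. Its image $BVY$ has the same codimension. Therefore

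$$X=\{x:\operatorname{supp}x\subseteq S,\ Bx\in BVY\}$$

has dimension at least $s/2$. For $x\in X$, let $y\in Y$ solve $BVy=Bx$. Then $z=x-Vy$ lies in $\ker B$, and

$$z_S=x,\qquad \|z_{S^c}\|_1=\|Vy\|_1\le\kappa\|y\|_2\le2\kappa\|Bx\|_2.$$

Let $x$ be standard Gaussian in $X$, and let $P$ be the orthogonal projection onto $X$. Since $0\le P_{ii}\le1$,

$$\mathbb E\|z_S\|_1\ge\sqrt{2/\pi}\sum_i\sqrt{P_{ii}}\ge\sqrt{2/\pi}\,\dim X>s/4.$$

On the other hand, $\mathbb E\|z_{S^c}\|_1\le2\kappa\|B_S\|_F\le s/4$. Some $z$ therefore violates the nullspace property. ∎

**Lemma 2.** *Let $b$ be isotropic with $\|b\|_\infty\ge\lambda>0$ almost surely. Then $B$ has the $s$-NSP with probability at most $48m/(\lambda\sqrt s)$.*

*Proof.* We may assume that $\rho=m/(\lambda\sqrt s)\le1$. Isotropy gives $\lambda\le\sqrt n$, so $m/n\le\rho$.

Let $\iota$ be the first index with $|b_\iota|\ge\lambda$. Let $S$ consist of the $s$ least likely values of $\iota$ in $[n]$, so that $\Pr[\iota\in S]\le s/n$. Put $v=e_\iota/\overline{b_\iota}$ if $\iota\notin S$, and $v=0$ otherwise.

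The left side of (7) is at most $ms/n+m^2/\lambda^2\le2\rho s$. The left side of (8) is at most $m^2s/\lambda^2=\rho^2s^2$. Apply Lemma 1 with $\delta=2\rho$. ∎

### B. Bad bases for orthogonal arrays and mutually unbiased bases

By Lemma 2 and (2), the lower bounds in Theorem 3 follow if every member of the list has a coefficient of size $cn^{1/4}$, respectively $cn^{1/6}$, in one common basis.

We split the coordinates into short blocks. On a short block, the leading term of the phase has few essentially different values, and we reserve one block for each value. Subfields play a similar role as extremal examples in finite field restriction theory [18].

*The lists (3) and (4).* Let $d=3$ for (3) and $d=2$ for (4). The subfield $\mathbb F_r$ has exactly $r$ additive cosets in $\mathbb F_n$. Label them $c_\gamma+\mathbb F_r$ with $\gamma\in\mathbb F_r$. For $\gamma,\eta\in\mathbb F_r$, define

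$$u_{\gamma,\eta}(c_\gamma+t)=r^{-1/2}\psi(\gamma t^d+\eta t)\qquad(t\in\mathbb F_r),$$

and let $u_{\gamma,\eta}$ vanish on the other cosets. By orthogonality of characters, these $n$ vectors form an orthonormal basis.

The function $t\mapsto(c+t)^d-t^d-c^d$ is additive. For $d=3$ this holds because the characteristic is two. So, on each coset, a member of the list equals

$$\psi\big(\tau(\alpha)t^d+\eta t\big)$$

for some $\eta\in\mathbb F_r$, up to a unimodular constant. On the coset with label $\gamma=\tau(\alpha)$ this gives

$$|\langle a,u_{\gamma,\eta}\rangle|=\sqrt r=n^{1/4}.$$

*The Alltop list.* Write $\mathrm e(\theta)=e^{2\pi i\theta}$ and $r=\lfloor(n/8)^{1/3}\rfloor$. Choose $8r^2$ disjoint intervals of $r$ consecutive coordinates. Label them by the multiples $\gamma\in[0,1)$ of $1/(8r^2)$, and call their left endpoints $c_\gamma$. For integers $0\le\eta<r$, define

$$u_{\gamma,\eta}(c_\gamma+t)=r^{-1/2}\,\omega^{(c_\gamma+t)^3}\,\mathrm e(\gamma t^2+\eta t/r)\qquad(0\le t<r),$$

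with zeros elsewhere. These vectors are orthonormal. Complete them to a basis.

After division by $\omega^{x^3}$, the sequence (5) is a quadratic phase with leading coefficient $3\alpha/n$. Choose $\gamma$ nearest to this coefficient modulo one. Then choose $\eta/r$ nearest, modulo one, to the linear coefficient in $t$ on that interval. We obtain

$$|\langle a,u_{\gamma,\eta}\rangle|=r^{-1/2}\Big|\sum_{t=0}^{r-1}\mathrm e(\epsilon_2t^2+\epsilon_1t)\Big|,\qquad |\epsilon_2|\le\frac1{16r^2},\quad|\epsilon_1|\le\frac1{2r}.$$

For $\epsilon_2=0$, the geometric sum has modulus at least $2r/\pi$. The quadratic term changes it by at most $2\pi|\epsilon_2|r^3/3\le\pi r/24$. Hence

$$|\langle a,u_{\gamma,\eta}\rangle|\ge\sqrt r/2\ge cn^{1/6}.$$

### C. Extending the scope to arbitrary lists

We now prove Theorem 1. The plan is to divide the list into groups of about $M/n$ members and to give each group one basis vector that correlates with all of them.

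An arbitrary list may be badly conditioned. The following normalization is due to Forster [12]. Section IV-A contains a proof that covers both fields.

**Lemma 3.** *Suppose that $M>n$ and that any $n$ of $a_1,\dots,a_M\in\mathbb K^n$ are linearly independent. Then there is a positive definite $D$ such that the unit vectors $w_j=Da_j/\|Da_j\|_2$ obey $\sum_jw_jw_j^*=(M/n)I$.*

We have no control over the condition number of $D$, and our basis must be orthonormal for the original inner product. Steps 2 and 3 are arranged to deal with this.

**Step 1: reductions.** Replace each member of probability $p_j$ by $\lceil p_jM\rceil$ copies that share its probability equally. Pad with members of probability zero until the length has exactly doubled, and call the new length $M$. We may thus assume that

$$M\ge2n,\qquad p_j\le2/M.$$

The matrices with the $s$-NSP form an open set. So, for fixed $m$ and $p_j$, the probability in Theorem 1 is lower semicontinuous in $(a_1,\dots,a_M,U)$. The set of orthonormal bases is compact. It therefore suffices to prove the theorem for a dense set of lists, and we may assume that Lemma 3 applies.

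Rescaling the members does not change $\ker A$, so assume $w_j=Da_j$. Choose orthonormal coordinates in which

$$D=\operatorname{diag}(d_1,\dots,d_n),\qquad d_1\ge\dots\ge d_n>0.$$

For a random member $a$ and $w=Da$, we have

$$\langle a,u\rangle=\langle w,D^{-1}u\rangle,\qquad \mathbb E|\langle w,z\rangle|^2\le\frac2n\|z\|_2^2. \tag{9}$$

Write $E_l=\operatorname{span}(e_1,\dots,e_l)$, and put

$$k=\lceil20M/n\rceil,\qquad N=\lfloor M/k\rfloor,\qquad i_0=\lceil3\sqrt{sM}\rceil,\qquad \mathcal I=\{i:i_0<i\le N\}.$$

Then $N\le n/20$ and $i_0\ge3s$. If $\mathcal I$ is empty, Steps 2 and 3 produce no vectors, and Step 4 applies with $U=I$.

**Step 2: grouping.** We construct disjoint groups $G_i\subseteq[M]$ of size $k$ and unit vectors $z_i$, for $i\in\mathcal I$, such that

$$z_i\perp E_{4i},\qquad Dz_i\perp Dz_l\quad(i<l\le\min\{2i,N\}), \tag{10}$$

$$|\langle w_j,z_i\rangle|\ge\frac1{16\sqrt k}\quad(j\in G_i). \tag{11}$$

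Proceed downwards from $i=N$. At stage $i$, at least $ik$ indices are unassigned. The conditions (10) define a subspace of codimension at most $5i$. Let $P$ be the orthogonal projection onto it. By Lemma 3,

$$\sum_j\|(I-P)w_j\|_2^2\le5iM/n\le ik/4.$$

So at most $ik/2$ indices have $\|Pw_j\|_2^2<1/2$. Since $i\ge4$, we can select $2k$ unassigned indices with $\|Pw_j\|_2^2\ge1/2$.

Let $g$ be standard Gaussian in the span of the selected vectors $Pw_j$. For each selected $j$,

$$\Pr\big[|\langle w_j,g\rangle|<1/4\big]\le3/8,\qquad\Pr\big[\|g\|_2^2>16k\big]\le1/8.$$

By averaging, some realization has $\|g\|_2\le4\sqrt k$ and $|\langle w_j,g\rangle|\ge1/4$ for at least $k$ selected indices. Let $G_i$ consist of $k$ of them, and put $z_i=g/\|g\|_2$.

At the end, fewer than $(i_0+1)k$ indices are unassigned.

**Step 3: the basis.** For $i\in\mathcal I$, put

$$\alpha_i=\tfrac12(i/N)^{1/4},\qquad y_i=\alpha_iDz_i/d_{4i}.$$

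By (10), $y_i\perp E_{4i}$ and $\|y_i\|_2\le\alpha_i$. Moreover, the $y_i$ in each dyadic range $2^{-q-1}N<i\le2^{-q}N$ are mutually orthogonal. The matrix $Y$ with columns $y_i$ therefore satisfies

$$\|Y\|^2\le\sum_{q\ge0}\tfrac14\,2^{-q/2}<1.$$

Take the Cholesky factorization $I-Y^*Y=R^*R$, with $R$ upper triangular. The columns of $R$ have norm at most one.

Next choose unit vectors $f_l$, for $l\in\mathcal I$, in increasing order of $l$. Draw $f_l$ uniformly from the unit sphere of

$$E_{4l}\cap E_s^\perp\cap\{y_i,f_i:i\in\mathcal I,\ i<l\}^\perp.$$

This subspace has dimension at least $4l-s-2l\ge i_0$. For $i\ge l$ we also have $f_l\perp y_i$, because $y_i\perp E_{4i}$. Thus the $f_l$ are orthonormal and orthogonal to all the $y_i$.

It follows that the vectors

$$u_i=y_i+\sum_{l\le i}R_{li}f_l\qquad(i\in\mathcal I)$$

have Gram matrix $Y^*Y+R^*R=I$. They are orthogonal to $E_s$. Put $u_i=e_i$ for $i\le s$, and complete to an orthonormal basis $U$.

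By construction,

$$\frac{d_{4i}}{\alpha_i}D^{-1}u_i=z_i+\frac{g_i}{\alpha_i},\qquad g_i=d_{4i}D^{-1}\sum_{l\le i}R_{li}f_l. \tag{12}$$

The map $d_{4i}D^{-1}$ is a contraction on $E_{4i}$, so $g_i\in E_{4i}$ and $\|g_i\|_2\le1$. The vector in (12) therefore has squared norm at most $2\alpha_i^{-2}$.

For the same reason, for each $i$ and $j$ there is a fixed vector $h$ with $\|h\|_2\le1$ such that

$$\langle w_j,g_i\rangle=\sum_{l\le i}R_{li}\langle h,f_l\rangle.$$

The variables $\langle h,f_l\rangle$ are martingale differences with second moments at most $1/i_0$. Hence

$$\mathbb E_f|\langle w_j,g_i\rangle|^2\le1/i_0. \tag{13}$$

**Step 4: applying Lemma 1.** Let $S=[s]$ and $b_j=U^*a_j$. For $j\in G_i$, put

$$\sigma_j=\langle w_j,z_i\rangle,\qquad v_j=\frac{d_{4i}}{\alpha_i\sigma_j}\,e_i.$$

For unassigned $j$, put $v_j=0$. Let $(b,v)=(b_j,v_j)$ with probability $p_j$.

By (11), $|\sigma_j|^{-2}\le256k$. Each group has probability at most $2k/M\le2/N$, and $\sum_{i\in\mathcal I}\alpha_i^{-2}\le8N$. Therefore

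$$\sum_{i\in\mathcal I}\sum_{j\in G_i}\frac{p_j}{\alpha_i^2|\sigma_j|^2}\le Ck. \tag{14}$$

By (9) and (12), for $j\in G_i$ and any $j'$,

$$\langle b_{j'},v_j\rangle=\frac{\langle w_{j'},z_i+g_i/\alpha_i\rangle}{\sigma_j}. \tag{15}$$

Combining (9), (14) and (15), and using $d_{4i}\le d_s$, gives

$$\mathbb E|\langle b',v\rangle|^2\le\frac{Ck}n,\qquad \mathbb E\|v\|_1^2\le Ck\,d_s^2,\qquad\mathbb E\|b_S\|_2^2\le\frac{2s}{n\,d_s^2}. \tag{16}$$

These bounds hold for every realization of the $f_l$.

For $j\in G_i$, (15) also gives $\langle b_j,v_j\rangle-1=\langle w_j,g_i\rangle/(\alpha_i\sigma_j)$. The unassigned indices have total probability at most $2(i_0+1)k/M$. By (13) and (14), we can fix the $f_l$ so that

$$\mathbb E|\langle b,v\rangle-1|^2\le\frac{Ck}{i_0}+\frac{2(i_0+1)k}M\le\frac{C\sqrt{sM}}n. \tag{17}$$

The basis $U$ is now fixed, and it does not depend on $m$.

Let $\rho=(m/n)\sqrt{M/s}$. We may assume that $\rho\le1$. Since $k\le21M/n$, the estimates (16) and (17) bound the left side of (7) by $C(\rho+\rho^2)s$. They bound the left side of (8) by $C\rho^2s^2$, because $d_s$ cancels. Lemma 1 with $\delta=C\rho$ proves Theorem 1. ∎

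### D. A recovery guarantee that tolerates spikes

We turn to the upper bounds. Define

$$T_s=\{z\in\mathbb C^n:\|z\|_2=1,\ \|z\|_1\le3\sqrt s\}.$$

Any unit vector with $\|z_S\|_1\ge\|z_{S^c}\|_1$ for some $|S|\le s$ lies in $T_s$. A positive lower bound for $\|Bz\|_2$ on $T_s$ therefore implies the $s$-NSP.

The next lemma replaces the incoherence assumption of [1]. It allows rare entries of size $\Lambda$, and it ignores a constant fraction of the rows.

**Lemma 4.** *Let $b\in\mathbb C^n$ be a random vector with*

$$\Pr\big[|\langle b,z\rangle|\ge1/3\big]\ge1/8\quad\text{for all unit }z. \tag{18}$$

*Let $K\ge1$ and $0<\Lambda\le c_0\sqrt n$. Suppose that an event $\Omega$ of probability at least $15/16$ satisfies*

$$\mathbb E\big[(\cosh(\theta|b_i|)-1)\mathbf 1_\Omega\big]\le K\theta^2+\frac{\cosh(\theta\Lambda)-1}n \tag{19}$$

*for all $i$ and $0\le\theta\le1$. If $m\ge C(K^2sL+\Lambda\sqrt s)$, then*

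$$\inf_{z\in T_s}\|Bz\|_2\ge c\sqrt m$$

*with probability at least $1-2e^{-cm}$.*

The proof is in Section IV-B.

### E. Recovery guarantee for sign lists

We prove Theorem 2. Let $a_1,\dots,a_M$ be independent uniform sign vectors, with $M\ge C_0n$. We first record two standard properties that hold in all directions simultaneously.

For a real unit vector $u$, the Paley–Zygmund inequality gives $\Pr[|\langle a_1,u\rangle|\ge1/2]\ge3/16$. The sets $\{x:|\langle x,u\rangle|\ge1/2\}$ form a class of VC dimension $O(n)$. By [19, Theorem 8.3.23] and the bounded difference inequality, all their empirical frequencies are within $C\sqrt{n/M}$ of their probabilities, except with probability $e^{-n}$. For large $C_0$, all these frequencies are then at least $1/8$.

The real or the imaginary part of a complex unit vector has norm at least $2^{-1/2}$. So a uniform member of the list obeys (18) in every basis.

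Next, a random $k\times n$ sign matrix has norm at most $C(\sqrt n+\sqrt k+t)$, except with probability $2e^{-t^2}$ [19, Theorem 4.4.5]. Take $t^2=n+2k\log(eM/k)$ and sum over all sets of $k$ members and all $k$. Except with probability $2e^{-n}$,

$$\sum_{j\in J}|\langle a_j,u\rangle|^2\le C_1\Big(n+|J|\log\frac{eM}{|J|}\Big) \tag{20}$$

for all nonempty $J\subseteq[M]$ and all unit $u\in\mathbb C^n$.

Fix a list with both properties, and fix any basis $U$. We split the coefficients into a peaky and a spread part, as is common in covariance estimation [20]. Let $k_0$ be the largest $k\in\{0,\dots,M\}$ with $k\log(eM/k)\le n$, where the left side is zero for $k=0$. For each $i$, let $J_i$ index the $k_0$ largest values of $|\langle a_j,u_i\rangle|$.

*The spread part.* For $k>k_0$, (20) shows that the $k$-th largest value is at most $\sqrt{2C_1\log(eM/k)}$. Also, $\cosh(\theta x)-1\le\theta^2e^{x}$ for $x\ge0$ and $0\le\theta\le1$. The indices outside $J_i$ thus contribute at most $K\theta^2$ to the left side of (19), where

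$$K=\int_0^1\exp\sqrt{2C_1\log(e/t)}\,dt$$

is an absolute constant.

*The peaky part.* For a uniform index $j$ and $b=U^*a_j$, let $h_i=b_i\mathbf 1\{j\in J_i\}$. By (20), $\mathbb E|h_i|^2\le2C_1n/M$. Put

$$\Lambda^2=32C_1n^2/M,\qquad\Omega=\{\|h\|_2\le\Lambda\}.$$

Markov's inequality gives $\Pr[\Omega]\ge15/16$. For $0\le x\le\Lambda$,

$$\cosh(\theta x)-1\le(x/\Lambda)^2\big(\cosh(\theta\Lambda)-1\big).$$

So the indices in $J_i$ contribute at most $(\cosh(\theta\Lambda)-1)/(16n)$.

This verifies (19). For large $C_0$ we also have $\Lambda\le c_0\sqrt n$. Lemma 4 now yields Theorem 2. ∎

### F. Recovery guarantee for designs

It remains to check that the bad bases for (3) and (4) are the worst possible, and to bound the Alltop list from above. Only (6) is needed, and (6) holds for $b=U^*a$ in every basis.

The Paley–Zygmund inequality gives (18), since $(8/9)^2/4>1/8$. Put $\Lambda=(64n)^{1/4}$ and $\Omega=\{\|b\|_\infty\le\Lambda\}$. Then $\Pr[\Omega^c]\le4n/\Lambda^4=1/16$. For $0\le x\le\Lambda$,

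$$\cosh(\theta x)-1\le\theta^2x^2/2+(x/\Lambda)^4\big(\cosh(\theta\Lambda)-1\big).$$

Hence (19) holds with $K=1$. For large $n$ we have $\Lambda\le c_0\sqrt n$, and Lemma 4 completes the proof of Theorem 3. ∎

## III. Extension to noisy measurements and other decoders

The conclusion of Lemma 4 implies the robust nullspace property

$$\|z_S\|_2\le\frac{\|z_{S^c}\|_1}{2\sqrt s}+\frac{\|Bz\|_2}{c\sqrt m}\qquad(z\in\mathbb C^n,\ |S|\le s).$$

Indeed, if the first term on the right does not already bound $\|z_S\|_2$, then $z/\|z\|_2\in T_s$.

Let $\sigma_s(x)$ denote the $\ell_1$-distance from $x$ to the $s$-sparse vectors. Suppose that $\|y-Bx\|_2\le\eta$, and let $x^\sharp$ minimize $\|z\|_1$ subject to $\|y-Bz\|_2\le\eta$. By [4, Theorem 4.22], the sampling rates in Theorems 2 and 3 then guarantee, for all $x$ simultaneously,

$$\|x-x^\sharp\|_2\le C\frac{\sigma_s(x)}{\sqrt s}+C\frac\eta{\sqrt m}.$$

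No other decoder achieves a guarantee of this kind with an essentially shorter list.

**Theorem 4 (arbitrary stable decoders).** *Let $\Gamma\ge1$ and $s\ge8\Gamma^2$, and consider a list of $M\ge n$ vectors with any sampling probabilities. Suppose that for every orthonormal basis $U$, with probability at least $1/2$, there is a map $\Delta$ such that*

$$\|x-\Delta(AUx)\|_2\le\Gamma\,\sigma_s(x)/\sqrt s\quad\text{for all }x.$$

*Then $m\ge c\,\Gamma^{-1}n\sqrt{s/M}$.*

*Proof.* We use the passage from decoders to kernels in [21]. Taking $x=0$ shows that $\Delta(0)=0$. Every $z\in\ker AU$ therefore obeys $\|z\|_2\le\Gamma\|z\|_1/\sqrt s$.

Put $s'=\lfloor s/(8\Gamma^2)\rfloor\ge s/(16\Gamma^2)$. For $|S|\le s'$ we get $\|z_S\|_1\le\|z\|_1/\sqrt8$, so $AU$ has the $s'$-NSP. Apply Theorem 1 with sparsity $s'$. ∎

The same argument extends the lower bounds in Theorem 3.

Stability cannot be dropped from Theorem 4. A typical list of $C_0n$ sign vectors satisfies (18) in every basis. By [8, Theorem D], $CsL$ draws then determine all exactly $s$-sparse real vectors in any fixed real basis, with high probability.

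## IV. Additional proofs

### A. Proof of Lemma 3

No $n-l+1$ members lie in a subspace of codimension $l$. By compactness, there is $\epsilon>0$ with the following property: for every orthogonal projection $P$ of rank $l\ge1$, at most $n-l$ members have $\|Pa_j\|_2<\epsilon$.

Let $D$ be positive definite, with determinant one and eigenvalues $d_1\ge\dots\ge d_n$. For each $l$, at most $n-l$ of the numbers $\|Da_j\|_2$ are below $\epsilon d_l$. Sorting these numbers gives

$$\prod_j\|Da_j\|_2\ge\epsilon^M\,d_1\cdots d_n\,d_1^{M-n}=\epsilon^Md_1^{M-n}.$$

Since $M>n$, the product attains a minimum among such matrices $D$.

Let $H$ be Hermitian and traceless. By polar decomposition, replacing the minimizer $D$ by $e^{tH}D$ cannot decrease the product. Differentiating its logarithm at $t=0$ gives $\sum_j\langle w_j,Hw_j\rangle=0$. So $\sum_jw_jw_j^*$ is a multiple of the identity, and its trace is $M$. ∎

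### B. Proof of Lemma 4

Let $\tilde b=b\mathbf 1_\Omega$. The corresponding matrix $\tilde B$ arises from $B$ by setting some rows to zero, so $\|Bz\|_2\ge\|\tilde Bz\|_2$. With independent uniform signs $\epsilon_j$, put

$$H=\sum_{j=1}^m\epsilon_j\tilde b_j,\qquad W=\frac1{\sqrt m}\,\mathbb E\sup_{z\in T_s}|\langle z,H\rangle|,\qquad Q=\inf_{z\in T_s}\Pr\big[|\langle\tilde b,z\rangle|\ge2^{3/2}\xi\big].$$

The complex small ball bound [1, Theorem 7] states that, for all $\xi,t>0$,

$$\inf_{z\in T_s}\|\tilde Bz\|_2\ge\sqrt2\,\big(\xi\sqrt m\,Q/2-2W-\xi t\big)$$

with probability at least $1-2e^{-t^2/2}$. Take $\xi=1/9$ and $t=\sqrt m/100$. By (18), $Q\ge1/8-1/16=1/16$. It therefore suffices to show that $W\le\sqrt m/2000$.

Let $\|H\|_{(s)}$ be the Euclidean norm of the $s$ entries of $H$ with largest modulus. Every other entry is at most $\|H\|_{(s)}/\sqrt s$ in modulus. Hence

$$|\langle z,H\rangle|\le4\|H\|_{(s)}\qquad(z\in T_s).$$

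Let $H'$ be the real or the imaginary part of $H$, and let $\varphi(\theta)$ be the right side of (19). Independence and symmetry give

$$\mathbb Ee^{\theta|H'_i|}\le2e^{m\varphi(\theta)}\qquad(0<\theta\le1).$$

Put $\nu=(m\varphi(\theta)+L)/\theta$. Since $x_+^2\le e^x$ for all real $x$,

$$\mathbb E\sum_i(|H'_i|-\nu)_+^2\le2ne^{-L}/\theta^2\le s/\theta^2.$$

By the triangle inequality and Jensen's inequality,

$$\mathbb E\|H'\|_{(s)}\le\sqrt s\,(\nu+1/\theta)\le\sqrt s\,\frac{m\varphi(\theta)+2L}\theta. \tag{21}$$

Choose $\theta=\min\{\sqrt{L/m},\,L/(2\Lambda)\}$, which is at most one. The function $(\cosh(\theta\Lambda)-1)/\theta$ is increasing in $\theta$. Therefore

$$\frac{\varphi(\theta)}\theta\le K\sqrt{\frac Lm}+\frac{2\Lambda e^{L/2}}{Ln},\qquad\frac{2L}\theta\le2\sqrt{Lm}+4\Lambda.$$

Insert these bounds into (21), and use $e^{L/2}=\sqrt{en/s}$ and $L\ge1$. Adding the contributions of the real and imaginary parts yields

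$$\frac W{\sqrt m}\le8\left((K+2)\sqrt{\frac{sL}m}+\frac{4\Lambda\sqrt s}m+\frac{4\Lambda}{\sqrt n}\right).$$

This is at most $1/2000$ when $C$ is large and $c_0$ is small. ∎
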